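\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[noadjust]{cite}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\Dy}{\mathcal{D}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Cov}{Cov}

\title{When Do Patch Denoisers Approach the MMSE? An Iterated-Logarithm Threshold for Uniform Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
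\maketitle

\begin{abstract}
Plug-and-play theory often assumes the exact minimum-mean-squared-error (MMSE) denoiser of the whole image, while many denoisers and regularizers are built from patches. We determine when patches suffice. The signal takes values in $[0,1]$ on a $d$-dimensional grid, and the Gaussian noise level is fixed and arbitrary. The prior is constrained only through the mutual information between a dyadic cube of $N$ pixels and its complement. If this is $o(\sqrt{N\ln\ln N})$, the blockwise MMSE denoiser approaches the per-pixel MMSE as the patch side $r$ grows, uniformly over priors and grid sizes. If any positive multiple of $\sqrt{N\ln\ln N}$ (and at least one bit) is allowed, uniform convergence fails for all denoisers of receptive radius $r$. It also fails for all methods that know the prior only through its patches. For nearest-neighbor Markov random fields with a fixed number $q\ge128$ of gray levels, allowing site-dependent interactions and hard constraints, local denoisers converge uniformly if and only if $d\le2$. For planar fields the excess error is $\mathcal O((\ln\ln r)^{-1/2})$. This exponent is optimal in the larger class of priors with information $\mathcal O(\sqrt N)$.
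\end{abstract}

\section{Introduction}
We study the denoising of a random signal $X\in[0,1]^\Lambda$ on the grid $\Lambda=\{0,\dots,L-1\}^d$, which has $n=L^d$ pixels. The observation is
\begin{equation}\label{eq:model}
Z=X+\sigma G,
\end{equation}
where $G\sim\mathcal N(0,I)$ is independent of $X$. The MMSE denoiser is $\psi(z)=\E[X\mid Z=z]$. We judge any other denoiser $\theta$ by its \emph{excess error} per pixel,
\begin{equation}\label{eq:excess}
\Exc(\theta)\coloneqq\tfrac1n\E\|\theta(Z)-X\|^2-\tfrac1n\E\|\psi(Z)-X\|^2 .
\end{equation}
By orthogonality, this equals $\frac1n\E\|\theta(Z)-\psi(Z)\|^2$.

\subsection{MMSE Denoisers and Their Regularizers}
Plug-and-play (PnP) methods~\cite{venkat} solve inverse problems by alternating data-fitting steps with a denoiser. The MMSE denoiser is the proximal map of a regularizer~\cite{gribonval}. Pritchard and Parhi~\cite{pp} showed that, on its domain and up to a constant, this regularizer is the scaled upper Moreau envelope
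\begin{equation}\label{eq:envelope}
\phi(x)=\sup_{z}\bigl\{-\sigma^2\ln p_Z(z)-\tfrac12\|z-x\|^2\bigr\},
\end{equation}
where $p_Z$ is the density of $Z$. It is therefore $1$-weakly convex, and they deduced a nonasymptotic rate for PnP proximal gradient descent.

\subsection{Patch-Based Methods}
Formula \eqref{eq:envelope} involves the law of the entire image. In practice, a convolutional denoiser sees a bounded window, and learned regularizers are often sums of patch terms trained on small crops~\cite{foe,epll,wcrr}. The theory describes such methods only to the extent that patches can reproduce $\psi$.

Applying \eqref{eq:envelope} to each patch of side $r$ and summing gives a patch regularizer $\phi_r$. For a Markov random field with finitely many gray levels, in any dimension, $\psi(Z)$ minimizes $\phi_r(x)+\frac12\|x-Z\|^2$ up to an expected error of $\mathcal O(1/r)$ per pixel (Proposition~\ref{prop:near}). A weak-convexity modulus below one would make this objective strongly convex, and its minimizer would be close to $\psi(Z)$. The modulus supplied by~\cite{pp} is exactly one, which gives no such conclusion. This paper resolves that borderline case. The answer depends on the dimension.

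\begin{table*}[t]
\centering
\caption{Worst-case excess error of denoisers of receptive radius $r$ at a fixed noise level. Here $I_\ell$ bounds the information shared by a dyadic cube of $N=\ell^d$ pixels and its complement. At least one bit is always allowed.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
\textbf{Class of priors} & \textbf{Excess error} & \textbf{Result}\\
\midrule
$I_\ell=o(\sqrt{N\ln\ln N})$, any $d$ & tends to zero & Corollary~\ref{cor:threshold}\\
$I_\ell\le\kappa\sqrt{N\ln\ln N}$, any $d$ and $\kappa>0$ & bounded away from zero & Corollary~\ref{cor:threshold}\\
$I_\ell\le\kappa\ell$, $d=2$, $\kappa\ge1$ & $(\ln\ln r)^{-1/2+o(1)}$ & Corollary~\ref{cor:threshold}\\
Markov random fields, $q$ gray levels, $d\le2$ & $\mathcal O((\ln\ln r)^{-1/2})$ & Theorem~\ref{thm:mrf}\\
Markov random fields, $q\ge128$ gray levels, $d\ge3$ & bounded away from zero & Theorem~\ref{thm:mrf}\\
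\bottomrule
\end{tabular}
\end{table*}

\subsection{Related Works}
How the best denoising error depends on the window size was studied for natural images in~\cite{levin1,levin2}, where a power law is proposed. The optimal local equivariant estimator for an empirical prior is computed in~\cite{nguyen}. For diffusion models, locality of denoising has been derived from decay of correlations or of conditional mutual information, and its breakdown has been linked to phase transitions~\cite{hu,xi,liu}. We assume no such decay.

On amenable graphs, El Alaoui and Montanari~\cite{alaoui} showed that local algorithms are asymptotically optimal for almost every value of a side-information parameter. Lemma~\ref{lem:average} below is a standard statement of the same kind, averaged over the noise level. Such arguments leave out the critical noise levels, and so they give no bound that is uniform over priors at a given $\sigma$.

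Our upper bound uses the idea of Imry and Ma~\cite{imry}, made rigorous by Aizenman and Wehr~\cite{aw}, that fluctuations of a random field overcome boundary effects in the plane. Chatterjee~\cite{chatterjee} obtained the rate $(\ln\ln r)^{-1/2}$ for the planar random-field Ising model, for which exponential decay is now known~\cite{ding}. Dario, Harel and Peled~\cite{dhp} obtained doubly logarithmic bounds on spatial averages in general planar spin systems. In these works the field is independent from site to site. Here the field is the noisy image itself, the prior need not have a Hamiltonian, and the conclusion is in mean square over individual pixels.

Our lower bounds apply random binning~\cite{slepian} and universal hashing~\cite{carter} at every scale. The three-dimensional example also uses a circuit layout in the manner of Kolmogorov and Barzdin~\cite{kb}. To our knowledge, the threshold and the dichotomy below are new.

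\subsection{Contributions}
Table~\ref{tab:summary} summarizes the results. All of them concern signals in $[0,1]^\Lambda$ at a fixed noise level.
\begin{itemize}
\item \textbf{A bound at every noise level.} Theorem~\ref{thm:upper} bounds the excess error of the blockwise MMSE denoiser for every prior, in terms of the information that dyadic cubes share with their complements.
\item \textbf{A matching obstruction.} Theorem~\ref{thm:lower} shows that $\sqrt{N\ln\ln N}$ is the exact threshold for uniform convergence. The obstruction also covers proximal maps of patch-trained regularizers, whose receptive field is unbounded.
\item \textbf{A dichotomy for Markov random fields.} Theorem~\ref{thm:mrf} shows that local denoisers converge uniformly over nearest-neighbor fields with $q\ge128$ gray levels exactly when $d\le2$. The counterexamples depend on $r$ and $\sigma$, are not stationary, and have hard constraints.
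\end{itemize}

\section{Preliminaries}
Information is measured in bits. The side lengths $L,\ell,r$ are powers of two, and $\Dy_\ell$ is the partition of $\Lambda$ into dyadic cubes of side $\ell$. The positive constants $c,C$ may change from line to line.

\begin{definition}[Patch denoiser and regularizer]
The \emph{patch denoiser} $\psi_r$ is given by
\begin{equation}
\psi_r(z)_B=\E[X_B\mid Z_B=z_B],\qquad B\in\Dy_r .
\end{equation}
The \emph{patch regularizer} is $\phi_r(x)=\sum_{B\in\Dy_r}\phi_B(x_B)$, where $\phi_B$ is the function \eqref{eq:envelope} for the law of $X_B$. It may take the value $+\infty$.
\end{definition}

\begin{definition}[Local denoiser]
A denoiser $\theta$ is \emph{$r$-local} if each coordinate $\theta(z)_v$ depends only on the $z_u$ with $\|u-v\|_\infty\le r$. The rule may vary with $v$ and may be tailored to the prior.
\end{definition}

\begin{definition}[Shared information]
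For $\ell\le L$, let
\begin{equation}
I_\ell\coloneqq\max_{B\in\Dy_\ell}I(X_B;X_{B^c}).
\end{equation}
The \emph{critical growth} is $\omega_*(\ell)\coloneqq\sqrt{\ell^d\ln(2+\log_2\ell)}$.
\end{definition}

\begin{definition}[Markov random field]\label{def:mrf}
A prior is a \emph{Markov random field} (MRF) with $q$ gray levels if all pixels take values in a set of at most $q$ points of $[0,1]$ and
\begin{equation}
\PP(X=x)\propto\prod_{u\sim v}g_{uv}(x_u,x_v),\qquad g_{uv}\ge0 .
\end{equation}
The product runs over nearest neighbors.
\end{definition}

In an MRF, $X_B$ and $X_{B^c}$ are independent given the outermost layer of $B$. This gives the familiar area law
\begin{equation}\label{eq:area}
I_\ell\le2d\,\ell^{d-1}\log_2q .
\end{equation}

We will vary the noise level. Write $Z^s=X+s^{-1/2}G$, so that \eqref{eq:model} is the case $s=\sigma^{-2}$. Write $\mmse(X\mid Y)=\E\|X-\E[X\mid Y]\|^2$.

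\begin{theorem}[I-MMSE identities~\cite{gsv,payaro}]\label{thm:immse}
For a bounded random vector $X$ and $s>0$,
\begin{align}
\tfrac{d}{ds}I(X;Z^s)&=\tfrac1{2\ln2}\mmse(X\mid Z^s),\label{eq:immse}\\
\tfrac{d}{ds}\mmse(X\mid Z^s)&=-\E\|\Cov(X\mid Z^s)\|_F^2.\label{eq:dmmse}
\end{align}
\end{theorem}
By averaging, \eqref{eq:immse} also holds conditionally on any variable $Y$ such that $(X,Y)$ is independent of $G$.

\begin{lemma}\label{lem:change}
Let $X\in[0,1]^N$. Let $\E_s$ denote expectation under the law of $(X,Z^s)$, and put $\chi=\|G\|^2-N$, so that $\E\chi=0$ and $\E\chi^2=2N$.
\begin{enumerate}[label=(\roman*)]
\item For $\delta\ge0$, the density $w$ of the law of $(X,Z^{s(1+\delta)})$ with respect to that of $(X,Z^s)$ satisfies $\E_sw^2\le e^{N\delta^2/2}$.
\item If $h(x,z)$ has polynomial growth, then $\frac d{ds}\E_sh=-\frac1{2s}\E_s[h\chi]$.
\item $\E\|\Cov(X\mid Z^s)\|_F^2\le N^{3/2}/s$.
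\end{enumerate}
\end{lemma}
\begin{proof}
The density $w$ is a ratio of Gaussian densities in $z-x$. Direct integration gives $\E_sw^2=(1+\delta^2/(1+2\delta))^{N/2}$, which proves (i). Differentiating the Gaussian density proves (ii).

For (iii), fix $s$ and let $h(x,z)=\|x-\E[X\mid Z^s=z]\|^2\le N$. Then $\mmse(X\mid Z^t)\le\E_th$, with equality at $t=s$. The two sides therefore have the same derivative at $s$. Now apply \eqref{eq:dmmse}, (ii) and the Cauchy--Schwarz inequality.
\end{proof}

Define the per-pixel errors
\begin{equation}
a_\ell(s)\coloneqq\frac1n\sum_{B\in\Dy_\ell}\mmse(X_B\mid Z^s_B),\qquad a\coloneqq a_L .
\end{equation}
They lie in $[0,1/4]$ and are nonincreasing in both $\ell$ and $s$. At $s=\sigma^{-2}$ we have $\Exc(\psi_r)=a_r(s)-a(s)$.

\begin{lemma}\label{lem:average}
For every prior and every $\ell\le L$,
\begin{equation}
\int_0^\infty\bigl(a_\ell(s)-a(s)\bigr)\,ds\le\frac{2I_\ell}{\ell^d}.
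\end{equation}
\end{lemma}
\begin{proof}
Given $X_{B^c}$, the data outside $B$ say nothing more about $X_B$. Hence $\mmse(X_B\mid Z^s)\ge\mmse(X_B\mid Z_B^s,X_{B^c})$. By \eqref{eq:immse},
\begin{align}
&\int_0^t\bigl[\mmse(X_B\mid Z_B^s)-\mmse(X_B\mid Z_B^s,X_{B^c})\bigr]ds\nonumber\\
&\qquad=2\ln2\;I(X_{B^c};Z_B^t)\le2I_\ell .
\end{align}
Sum over the $n/\ell^d$ cubes and let $t\to\infty$.
\end{proof}

\section{Main Results}
We first record what weak convexity gives. We then prove the upper bound, construct priors that match it, and realize the construction as an MRF.

\subsection{The Patch Regularizer}
The next statement combines \eqref{eq:envelope} with the entropy duality for the regularizer discussed in~\cite{liang}.

\begin{proposition}\label{prop:near}
Let $J_z(x)=\phi_r(x)+\frac12\|x-z\|^2$. Then $\psi_r(z)$ is the unique minimizer of $J_z$, and
\begin{equation}\label{eq:near}
\tfrac1n\E\bigl[J_Z(\psi(Z))-\min J_Z\bigr]\le\sigma^2I_r/r^d .
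\end{equation}
If $\phi_r+\frac\rho2\|\cdot\|^2$ is convex for some $\rho<1$, then $\Exc(\psi_r)\le2\sigma^2I_r/((1-\rho)r^d)$.
\end{proposition}
\begin{proof}
Write the variable in the supremum \eqref{eq:envelope} as $z_B+\sigma^2u$ and expand the Gaussian kernel. This gives
\begin{align}
&\phi_B(x_B)+\tfrac12\|x_B-z_B\|^2+\sigma^2\ln p_{Z_B}(z_B)\nonumber\\
&\ =\sigma^2\sup_u\bigl\{\langle u,x_B\rangle-\ln\E[e^{\langle u,X_B\rangle}\mid Z_B=z_B]\bigr\}.
\end{align}
The supremum is nonnegative and vanishes only at $x_B=\psi_r(z)_B$. At $x_B=\psi(z)_B$, the Gibbs variational inequality bounds it by the relative entropy, in nats, of the law of $X_B$ given $Z=z$ with respect to its law given $Z_B=z_B$. The expectation of this relative entropy is $\ln2\cdot I(X_B;Z_{B^c}\mid Z_B)\le I_r$. Summing over $B$ proves \eqref{eq:near}. The last claim follows because $J_z$ is then $(1-\rho)$-strongly convex.
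\end{proof}

\subsection{A Bound at Every Noise Level}
Lemma~\ref{lem:average} permits a large excess error on a short interval of noise levels. We show that, at a suitable scale of $N$ pixels, any excess error must persist on an interval much longer than $N^{-1/2}$. The main step is that a nearly optimal denoiser stays nearly optimal when the noise level changes slightly.

\begin{lemma}\label{lem:stable}
Let $X\in[0,1]^N$, let $\theta:\R^N\to[0,1]^N$ be measurable, and put $e(s)=\frac1N\E\|\theta(Z^s)-\E[X\mid Z^s]\|^2$. For $\delta\ge0$,
\begin{equation}
e(s(1+\delta))\le e^{N\delta^2/4}\bigl(\sqrt{e(s)}+s^{-1/4}N^{-1/8}\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Let $t=s(1+\delta)$ and let $w$ be as in Lemma~\ref{lem:change}. Let $\mu$ and $\Sigma$ be the posterior mean and covariance at level $s$, and let $\mu'$ be the posterior mean at level $t$. By Bayes' rule,
\begin{equation}
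\E_t\|\mu'-\theta\|=\E_s\bigl\|\E_s[w\,(X-\theta)\mid Z]\bigr\| .
\end{equation}
Split $X-\theta=(\mu-\theta)+(X-\mu)$. Testing against unit vectors gives
\begin{equation}
\bigl\|\E_s[w\,(X-\mu)\mid Z]\bigr\|\le\E_s[w^2\mid Z]^{1/2}\,\|\Sigma\|_{\mathrm{op}}^{1/2}.
\end{equation}
By the Cauchy--Schwarz inequality, it follows that
\begin{equation}
\E_t\|\mu'-\theta\|\le(\E_sw^2)^{1/2}\Bigl(\sqrt{Ne(s)}+(\E_s\|\Sigma\|_F^2)^{1/4}\Bigr).
\end{equation}
Since $\|\mu'-\theta\|\le\sqrt N$, we have $e(t)\le N^{-1/2}\E_t\|\mu'-\theta\|$. Parts (i) and (iii) of Lemma~\ref{lem:change} finish the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for every prior on $[0,1]^\Lambda$, every $\sigma>0$ and $16\le r\le L$,
\begin{equation}\label{eq:upper}
\Exc(\psi_r)\le\frac{3\sigma^2}{\sqrt{\ln\ln r}}\max_{\sqrt r\le\ell\le r}\frac{I_\ell}{\ell^{d/2}}+\frac{C(1+\sqrt\sigma)}{(\ln r)^{1/8}} .
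\end{equation}
\end{theorem}
\begin{proof}
Write $r=2^k$ and $s=\sigma^{-2}$. Put
\begin{equation}
h=\lfloor\sqrt k\rfloor,\quad M=\lfloor\sqrt k/2\rfloor,\quad T=\sqrt{(\ln k)/2}.
\end{equation}

\emph{Step 1: Choice of scale.} The sides $2^{k-ih}$ with $0\le i\le M$ lie in $[\sqrt r,r]$. The errors $a_\ell(s)$ are monotone in $\ell$ and lie in $[0,1/4]$. So two consecutive sides in this list, $\ell$ and $\ell'=2^{-h}\ell$, satisfy
\begin{equation}\label{eq:pigeon}
a_{\ell'}(s)-a_\ell(s)\le\frac1{4M}\le k^{-1/2}.
\end{equation}
Let $N=\ell^d$. Let $\theta=\psi_{\ell'}$ be the patch denoiser designed for level $s$, and let $R(t)$ be its per-pixel error at level $t$. Consider any $t\in[s,s(1+T/\sqrt N)]$.

\emph{Step 2: The error of $\theta$ barely changes.} On each cube of $\Dy_{\ell'}$, the per-pixel loss of $\theta$ lies in $[0,1]$ and involves at most $2^{-h}N$ pixels. Apply Lemma~\ref{lem:change}(i) to that cube. Since $T^22^{-h}\le1$, the expected loss changes by at most
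\begin{equation}
\E_s|w-1|\le\bigl(e^{T^22^{-h}/2}-1\bigr)^{1/2}\le T2^{-h/2}.
\end{equation}
Hence $R(t)\ge a_{\ell'}(s)-T2^{-h/2}\ge a_r(s)-T2^{-h/2}$.

\emph{Step 3: $\theta$ remains nearly optimal at scale $\ell$.} Apply Lemma~\ref{lem:stable} on each cube of $\Dy_\ell$. By orthogonality, the average of $e(t)$ over these cubes is $R(t)-a_\ell(t)$. The average of $e(s)$ is the left side of \eqref{eq:pigeon}. By concavity of the square root,
\begin{equation}
R(t)-a_\ell(t)\le k^{1/8}\bigl(k^{-1/4}+\sqrt\sigma\,N^{-1/8}\bigr).
\end{equation}

\emph{Step 4: Integration.} We have $N\ge2^{k/2}$ and $a(t)\le a(s)$. Steps 2 and 3 therefore give
\begin{equation}
a_\ell(t)-a(t)\ge\Exc(\psi_r)-C(1+\sqrt\sigma)k^{-1/8}
\end{equation}
on an interval of length $sT/\sqrt N$. By Lemma~\ref{lem:average}, the right side is at most $2\sigma^2I_\ell/(T\sqrt N)$. Since $k\ge\ln r$, this proves \eqref{eq:upper}.
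\end{proof}

\subsection{Matching Lower Bounds}
We construct a prior on $N$ pixels for which revealing $\mathcal O(\sqrt{N\ln\ln N})$ bits lowers the MMSE by a constant per pixel. Every dyadic piece of it communicates with the rest through a comparably short message. We then write the revealing bits into a distant part of the image.

\begin{definition}[Cell]
A \emph{cell} on $N$ pixels consists of a uniform vector $X\in\{0,1\}^N$ and two $\F_2$-linear functions of it, the \emph{syndrome} $S$ and the \emph{tag} $U$. With $Z=X+\sigma G$, its \emph{gain} is
\begin{equation}
\Gamma\coloneqq\frac{\mmse(X\mid Z,S)-\mmse(X\mid Z,S,U)}{\sigma^2\ln2},
\end{equation}
and its \emph{surprise} is the random variable $\iota\coloneqq-\log_2P(U\mid Z,S)$.

To \emph{merge} independent cells, let $V$ be the concatenation of their tags. The new syndrome consists of all the old syndromes and a linear function of $V$. The new tag is another linear function of $V$. The cells used at any stage of a construction are its \emph{subcells}.
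\end{definition}

Here $P(U\mid Y)$ denotes the conditional probability mass function evaluated at the realized value of $U$.

\begin{lemma}\label{lem:gain}
Every cell satisfies $\Gamma=\E[\iota\chi]$, where $\chi=\|G\|^2-N$.
\end{lemma}
\begin{proof}
Since $U$ is a function of $X$,
\begin{equation}
I(U;Z^t\mid S)=I(X;Z^t\mid S)-I(X;Z^t\mid S,U).
\end{equation}
By \eqref{eq:immse}, the derivative of $H(U\mid Z^t,S)$ at $t=\sigma^{-2}$ is thus $-\sigma^2\Gamma/2$. Regard $\iota$ as a fixed function of $(x,z)$. It grows at most linearly in $z$. Entropy is at most cross-entropy, so $H(U\mid Z^t,S)\le\E_t\iota$, with equality at $t=\sigma^{-2}$. The derivatives agree there, and Lemma~\ref{lem:change}(ii) applies.
\end{proof}

The next lemma is a standard estimate for random binning.

\begin{lemma}\label{lem:hash}
Let $V$ be a random binary vector, $Y$ a random variable, and $W=-\log_2P(V\mid Y)$. Let $A$ be an independent uniformly random Toeplitz matrix over $\F_2$ with $m\ge0$ rows, and let $W_A=-\log_2P(AV\mid Y,A)$. For $t\ge0$,
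\begin{equation}
\PP\bigl(|W_A-\min(W,m)|>t\bigr)\le3\cdot2^{-t}.
\end{equation}
\end{lemma}
\begin{proof}
We have $W_A\le W$. Also $\PP(W_A>m+t)\le2^{-t}$, because $AV$ takes at most $2^m$ values. This bounds the upper tail. For $v\ne0$ the vector $Av$ is uniform, so
\begin{equation}
\E[2^{-W_A}\mid V,Y]\le2^{-W}+2^{-m}\le2\cdot2^{-\min(W,m)}.
\end{equation}
Markov's inequality bounds the lower tail by $2\cdot2^{-t}$.
\end{proof}

Thus hashing shifts and clips the surprise, up to an error of constant size. By Lemma~\ref{lem:gain}, a shift does not affect the gain. The tag only has to be long enough to cover the fluctuations of the surprise.

\begin{lemma}[Amplification]\label{lem:amplify}
There is an absolute constant $C_0\ge2$ with the following property. Let $b\ge2$ be an integer and $0<\alpha\le1$. Take a level-$0$ cell on $N_0$ pixels with a one-bit tag and gain at least $\alpha\sqrt{N_0}$. For every $j\ge1$ one can merge $b$ copies of the level-$(j-1)$ cell into a level-$j$ cell, so that the tag lengths $f_j$ and gains $\Gamma_j$ satisfy
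\begin{equation}\label{eq:amplify}
f_j\le\frac{C_0}\alpha\sqrt{b^j\ln(j+2)},\qquad\Gamma_j\ge\frac\alpha2\,b^j\sqrt{N_0}.
\end{equation}
Each merge multiplies $V$ by one Toeplitz matrix with at most $bf_{j-1}+C_0\alpha^{-1}\sqrt{b^j\ln(j+2)}$ rows.
\end{lemma}
\begin{proof}
Let $K\ge1$ be a large absolute constant and put $t_j=K\alpha^{-1}\sqrt{b^j\ln(j+2)}$. All other constants in this proof are absolute and independent of $K$.

\emph{Step 1: Construction.} At level $j$, let $Y$ collect the noisy pixels and the syndromes of the $b$ copies. By independence, $W=-\log_2P(V\mid Y)$ is the sum of their surprises.

If $b^{j/2}\le K/\alpha$, keep all of $V$ as the tag and add nothing to the syndrome. Then $f_j=b^j\le t_j$ and $\iota_j=W$.

Otherwise put
\begin{equation}
m=\max(0,\lfloor\E W-t_j\rfloor),\qquad m'=\lceil\E W+t_j\rceil .
\end{equation}
Take a Toeplitz matrix $A$ with $m'$ rows, and let $A_1$ consist of its first $m$ rows. Append $A_1V$ to the syndrome, and use the remaining bits of $AV$ as the tag. Then $f_j\le4t_j$. Since $\E W=H(V\mid Y)\le bf_{j-1}$, the number of rows is as claimed. By the chain rule,
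\begin{equation}\label{eq:clip}
\iota_j=W_A-W_{A_1}=g(W)+\xi,
\end{equation}
where $g(x)=\min(x,m')-\min(x,m)$ and $\xi$ is defined by this equation. For random $A$, Lemma~\ref{lem:hash} applies to both $A$ and $A_1$, and gives $\E2^{|\xi|/4}\le C$. Fix a matrix $A$ for which this bound holds.

\emph{Step 2: Concentration.} Let tildes denote independent copies, and put $M_j(\lambda)=\E e^{\lambda(\iota_j-\tilde\iota_j)}$ and $\lambda_*=(\ln2)/4$. For $|\lambda|\le\lambda_*$ we have $\cosh(\lambda x)-1\le(\lambda/\lambda_*)^2\cosh(\lambda_*x)$. By symmetry, therefore,
\begin{equation}
\E e^{\lambda(\xi-\tilde\xi)}\le e^{C_1\lambda^2},\qquad|\lambda|\le\lambda_*.
\end{equation}
The same bound holds for $M_0$, because $\iota_0\ge0$ and $\PP(\iota_0>1+t)\le2^{-t}$. Since $g$ is $1$-Lipschitz, symmetry also gives
\begin{equation}
\E e^{\lambda(g(W)-g(\tilde W))}\le\E\cosh(\lambda(W-\tilde W))=M_{j-1}(\lambda)^b .
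\end{equation}
Take the conjugate exponents $p_j=1+(j+1)^{-2}$ and $p_j'=1+(j+1)^2$, and let $\lambda_j=\lambda_*/(2(j+1)^2)$. Then $p_j\lambda_j\le\lambda_{j-1}$ and $p_j'\lambda_j\le\lambda_*$. H\"older's inequality and induction yield $M_j(\lambda)\le e^{v_j\lambda^2}$ for $|\lambda|\le\lambda_j$, where
\begin{equation}
v_0=C_1,\qquad v_j=bp_jv_{j-1}+C_1p_j'.
\end{equation}
Levels without hashing are covered by taking $g(x)=x$ and $\xi=0$. Both $\prod_jp_j$ and $\sum_jp_j'2^{-j}$ are finite, so $v_j\le Cb^j$. By Jensen's inequality, the sum $W$ at level $j$ satisfies
\begin{equation}\label{eq:subg}
\E e^{\lambda(W-\E W)}\le e^{Cb^j\lambda^2},\qquad|\lambda|\le\lambda_{j-1}.
\end{equation}

\emph{Step 3: Loss of gain.} At a level with hashing, put $O_j=(|W-\E W|-t_j)_+$. Since $W\ge0$, we have $|g(W)-(W-m)|\le O_j$. Take $\lambda=c\sqrt{b^{-j}\ln(j+2)}$, with $c$ so small that $\lambda\le\lambda_{j-1}$ for all $j\ge1$ and $b\ge2$. The inequality $x_+^2\le2\lambda^{-2}e^{\lambda x}$ and \eqref{eq:subg} give
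\begin{equation}\label{eq:overflow}
\E O_j^2\le\frac4{\lambda^2}e^{Cb^j\lambda^2-\lambda t_j}\le Cb^j(j+2)^{C-cK/\alpha}.
\end{equation}

The variable $\chi$ of the merged cell is the sum of those of the copies, and these are independent and centered. Hence $\E[(W-m)\chi]=b\,\Gamma_{j-1}$ and $\E\chi^2=2b^jN_0$. Lemma~\ref{lem:gain} and \eqref{eq:clip} now give
\begin{equation}
\frac{\Gamma_j}{b^j\sqrt{N_0}}\ge\frac{\Gamma_{j-1}}{b^{j-1}\sqrt{N_0}}-\frac{\sqrt2\,(\|O_j\|_{L^2}+\|\xi\|_{L^2})}{b^{j/2}}.
\end{equation}
Levels without hashing lose nothing. At the other levels $b^{j/2}>K/\alpha$, so the terms containing $\xi$ sum to at most $C\alpha/K$. By \eqref{eq:overflow}, the same holds for the terms containing $O_j$ once $K$ is large. Choose $K$ so that the total loss is at most $\alpha/2$, and take $C_0=4K$.
\end{proof}

Our starting cell is a single pixel with tag $U=X$ and no syndrome. Its gain is positive. Let $\alpha_\sigma$ be the minimum of this gain and one.

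\begin{definition}[Hard family]\label{def:hard}
A nonempty finite family of priors on one grid is \emph{$(r,\gamma)$-hard} if:
\begin{enumerate}[label=(\alph*)]
\item under each member, every $r$-local denoiser has excess error at least $\gamma$;
\item all members have the same marginal on every cube of side $r$, dyadic or not, and every denoiser has excess error at least $\gamma$ under some member.
\end{enumerate}
\end{definition}
Property (b) defeats any method that learns the prior only from patches of side $r$, whatever its architecture or amount of training data.

\begin{lemma}\label{lem:image}
Let $\omega$ be nondecreasing on the powers of two, with $\omega(\ell)/\ell^d$ nonincreasing and $\omega(r)\le r^d$. Suppose that a cell of gain $\Gamma>0$ with more than one pixel is placed in $Q_1=[0,r)^d$. Suppose that each dyadic subcube, of any side $\ell$, holds either at most one of its pixels, or exactly the pixels of a subcell with tag length at most $2^{-d}\omega(\ell)$. Then there is an $(r,\gamma)$-hard family with $I_\ell\le\max(1,\omega(\ell))$ for all $\ell$, where
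\begin{equation}\label{eq:gamma}
\gamma=\frac{\sigma^2\Gamma\ln2}{(4r)^d}-\omega(r)\exp\Bigl(-\frac{r^d}{8\sigma^2\omega(r)}\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
\emph{The priors.} Take $L=4r$, and let $Q_2$ be the translate of $Q_1$ by $2r$ along the first axis. For a value $s_0$ of the syndrome, let $m_0$ be the MMSE of the cell given $Z$ and $S=s_0$. Let $m_1$ be the MMSE when $U$ is also given. By averaging, we can fix $s_0$ with $m_0-m_1\ge\sigma^2\Gamma\ln2$.

Draw the pixels of the cell uniformly subject to $S=s_0$. Its tag $U$, of length $f$, is then uniform on a coset of a linear space $\mathcal U$. Divide $Q_2$ into the smallest possible number of equal dyadic cubes that is at least $f$. This number is at most $2^df\le\omega(r)$. For $u\in\mathcal U$, define the prior $p_u$ by filling the $i$th cube with the $i$th bit of $U+u$. All remaining pixels are zero.

\emph{Shared information.} Apart from the subcell's own syndrome, the constraints and the contents of $Q_2$ depend on a subcell only through its tag. Given that tag, the subcell is therefore independent of the rest of the image. So it shares at most its tag length. This handles the dyadic cubes in $Q_1$. A dyadic cube of side $\ell$ in $Q_2$ shows at most $\max(1,\omega(r)(\ell/r)^d)\le\max(1,\omega(\ell))$ of the tag bits. Cubes of side greater than $r$ share at most $f$ bits, and all other cubes are deterministic.

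\emph{Errors.} Each tag bit is repeated at least $r^d/\omega(r)$ times. Averaging and thresholding recovers $U$, with failure probability at most the last term in \eqref{eq:gamma}. Call that term $\varepsilon$. The MMSE under $p_u$ is then at most $m_1+n\varepsilon$. An $r$-local denoiser cannot see $Q_2$ from $Q_1$, so its error is at least $m_0$. This proves (a).

A cube of side $r$ meets at most one of $Q_1$ and $Q_2$, and $U+u$ has the same law as $U$. Hence the marginals agree. If $u$ is uniform on $\mathcal U$, the contents of $Q_2$ are independent of those of $Q_1$. Every denoiser thus has error at least $m_0$ on average over $u$. This proves (b).
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $\sigma>0$.
\begin{enumerate}[label=(\roman*)]
\item For every $d\ge1$ and $\kappa>0$ there is $\gamma>0$ such that, for all large $r$, some $(r,\gamma)$-hard family satisfies $I_\ell\le\max(1,\kappa\,\omega_*(\ell))$ for all $\ell$.
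\item For $d=2$ and all large $r$, some $(r,\gamma_r)$-hard family satisfies $I_\ell\le\ell$ for all $\ell$, where $\gamma_r\ge(\ln\ln r)^{-1/2-o(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $r=2^k$. In both parts we place one pixel of the cell in each dyadic cube of side $2^{j_0}$, and we merge along the dyadic tree, so $b=2^d$. The last term in \eqref{eq:gamma} will decay faster than any power of $r$.

(i) Fix $j_0$ with $C_0\alpha_\sigma^{-1}2^{-dj_0/2}\le2^{-d}\kappa$. Apply Lemma~\ref{lem:amplify} to the single pixel for $k-j_0$ levels. The level-$j$ cell occupies a cube of side $\ell=2^{j_0+j}$ and has $f_j\le2^{-d}\kappa\,\omega_*(\ell)$. The final gain is at least $\alpha_\sigma2^{-dj_0}r^d/2$. Apply Lemma~\ref{lem:image} with $\omega=\kappa\,\omega_*$.

(ii) We amplify twice, and shorten the tag to one bit in between. Let $j_1$ and then $j_0$ be the least integers with
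\begin{equation}
2^{j_1}\ge\frac{2C_0}{\alpha_\sigma}\sqrt{\ln(k+2)},\qquad2^{j_0}\ge4T,
\end{equation}
where $T=C_0\alpha_\sigma^{-1}\sqrt{\ln(j_1+2)}$. Amplify the single pixel for $j_1$ levels. The tag at level $j$ has length at most $T2^j\le2^{j_0+j}/4$. The resulting cell has $4^{j_1}$ pixels and gain at least $\alpha_\sigma4^{j_1}/2$.

Reveal its tag bits one at a time. The successive reductions of the MMSE add up to the total reduction. So some bit accounts for at least a fraction $1/(T2^{j_1})$ of the gain. Append the preceding bits to the syndrome and keep only this bit as the tag. The new cell has gain at least $\alpha\sqrt{4^{j_1}}$, where $\alpha=\alpha_\sigma/(2T)$.

Amplify this cell for $k-j_0-j_1$ further levels. After $j$ of them, the tag length is at most
\begin{equation}
\frac{2C_0T}{\alpha_\sigma}2^j\sqrt{\ln(k+2)}\le\frac{2^{j_0+j_1+j}}4 .
\end{equation}
Thus Lemma~\ref{lem:image} applies with $\omega(\ell)=\ell$. The final gain satisfies
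\begin{equation}
\frac\Gamma{r^2}\ge\frac\alpha2\,4^{-j_0}2^{-j_1}\ge\frac{c(\sigma)}{T^3\sqrt{\ln k}} .
\end{equation}
Since $j_1=\mathcal O(\ln\ln k)$, we have $T=(\ln k)^{o(1)}$, and the claim follows.
\end{proof}

\begin{corollary}[Iterated-logarithm threshold]\label{cor:threshold}
Fix $d$, $\sigma>0$ and a function $\omega\ge1$. Let $E(r)$ be the supremum of the least excess error of an $r$-local denoiser, over all grid sizes and all priors with $I_\ell\le\omega(\ell)$ for every $\ell$.
\begin{enumerate}[label=(\roman*)]
\item If $\omega(\ell)/\omega_*(\ell)\to0$, then $E(r)\to0$.
\item If $\liminf\omega(\ell)/\omega_*(\ell)>0$, then $\inf_rE(r)>0$.
\item If $d=2$ and $\omega(\ell)=\kappa\ell$ with $\kappa\ge1$, then $E(r)=(\ln\ln r)^{-1/2+o(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The denoiser $\psi_r$ is $r$-local, and so is $\psi$ when $r\ge L$. The upper bounds therefore follow from Theorem~\ref{thm:upper}. The lower bounds follow from Theorem~\ref{thm:lower} and the monotonicity of $E$. In (ii), take $\kappa=\inf_\ell\omega(\ell)/\omega_*(\ell)>0$.
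\end{proof}

\subsection{Markov Random Fields}
The area law \eqref{eq:area} lies below the threshold exactly when $d\le2$. In three dimensions there is enough room to carry out the hashing with nearest-neighbor constraints.

\begin{theorem}\label{thm:mrf}
Fix $\sigma>0$, and consider MRFs as in Definition~\ref{def:mrf}.
\begin{enumerate}[label=(\roman*)]
\item If $d\le2$ and $16\le r\le L$, every MRF with $q\ge2$ gray levels satisfies
\begin{equation}
\Exc(\psi_r)\le\frac{C(\sigma)\log_2q}{\sqrt{\ln\ln r}} .
\end{equation}
\item If $d\ge3$, then for every $r$ there is an MRF with $128$ gray levels under which every $r$-local denoiser has excess error at least $c(\sigma)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from \eqref{eq:area} and Theorem~\ref{thm:upper}. For (ii), it suffices to treat large $r$. It also suffices to treat $d=3$, since in higher dimensions we can use independent copies on three-dimensional slices. Constants may depend on $\sigma$.

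\emph{Step 1: A circuit.} Amplify the single pixel with $b=8$ for $\log_2r$ levels. The gain is at least $cr^3$. Fix a syndrome value $s_0$ as in Lemma~\ref{lem:image}, so that $m_0-m_1\ge cr^3$. Index the level-$j$ subcells by products $D_1\times D_2\times D_3$ of dyadic subintervals of $[0,r)$ of length $2^j$.

The merge at level $j$ uses a Toeplitz matrix with $\mathcal O(2^{3j/2}\sqrt{\ln(j+2)})$ rows and columns. Multiplication by this matrix is part of a polynomial product. Polynomials of degree $m$ over $\F_2$ can be multiplied by a circuit of size $\mathcal O(m\ln m\ln\ln m)$~\cite{schonhage}. Each level-$j$ subcell therefore needs at most $w_j^2$ gates, where $w_j=\lceil C2^{7j/8}\rceil$.

By adding copy gates, we may assume that fan-in and fan-out are at most two and that each output bit has its own gate. A level-$0$ subcell has one gate, which holds its input bit. Assign each wire to the subcell of its target gate. Its source lies in that subcell or in one of its eight children.

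\emph{Step 2: A layout of volume $\mathcal O(r^3)$.} For each dyadic interval $D$ of length $2^j$, reserve a separate run $R(D)$ of $10w_j$ consecutive integers. List these runs in depth-first order, starting at zero. The runs of $D$ and of its descendants then form an interval $\widehat D$. The total length is
\begin{equation}
L_0=\sum_{j\le\log_2r}10w_j\,r2^{-j}\in[r,Cr].
\end{equation}

Consider a level-$j$ subcell $D_1\times D_2\times D_3$. Give its gates distinct positions $(x,y)$, using the first $w_j$ integers of $R(D_1)$ and of $R(D_2)$. Each gate occupies the column $\{(x,y)\}\times\widehat{D_3^+}$. Here $D_3^+$ is the parent of $D_3$, or $D_3$ itself at the top level. Route a wire of this subcell, from a gate at $(x,y)$ to a gate at $(x',y')$, along
\begin{equation}
(x,y,z)\to(x',y,z)\to(x',y',z),\qquad z\in R(D_3).
\end{equation}
Both columns reach this height, and the path stays in $\widehat D_1\times\widehat D_2\times R(D_3)$. At most $8w_j$ wires of the subcell share a value of $y$, and at most $2w_j$ share a value of $x'$. So we can choose $z$ greedily in such a way that wires sharing either value lie at different heights.

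Each site lies on at most two wires. Indeed, its height determines $D_3$ and the level, and its other coordinates then determine the subcell. That subcell uses each line in each of the two horizontal directions at most once. Each site also lies on at most two columns, because $(x,y)$ determines $D_1$, $D_2$ and the level, and $z$ then determines $D_3^+$.

Finally, extend the columns of the top-level tag gates to all heights below $3L_0$. Let $L$ be the least power of two with $L\ge3L_0$. Then $n\le Cr^3$.

\emph{Step 3: The field.} Each site stores the inputs of the gates whose columns pass through it, and the bits on its wires. This takes at most six bits. Unused bits are set to zero. Impose the following constraints:
\begin{itemize}
\item neighboring sites of a column or wire store the same values for it;
\item a wire agrees with the output of its source at its first site, and with the corresponding input of its target at its last site;
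\item the syndrome gates output $s_0$.
\end{itemize}
Every constraint involves one site or two neighboring sites. Valid configurations correspond bijectively to inputs with $S=s_0$. Give them the uniform law, which has the product form of Definition~\ref{def:mrf}.

Next assign a \emph{visible bit} to each site. Each input bit is shown at one site of its column with $z\in R(D_3)$. Each top-level tag bit is shown along its column at heights $2L_0\le z<3L_0$. All other sites show zero.

Consider denoising the visible bits. The sites showing the tag are more than $r$ away from those showing the inputs. Hence every $r$-local denoiser has error at least $m_0$. Each tag bit is repeated $L_0\ge r$ times, so the MMSE is at most $m_1+o(n)$, as in Lemma~\ref{lem:image}. The excess error is therefore at least $cr^3/n-o(1)\ge c'>0$.

\emph{Step 4: Gray levels.} Number the six-bit states $i=0,\dots,63$. For $0<\varepsilon<1/2$, give a site with state $i$ and visible bit $v$ the gray level $(1-\varepsilon)v+\varepsilon i/64$. The gray level determines the state, so this is an MRF with $128$ gray levels.

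Let $\varepsilon\to0$ on the fixed grid. The pixel values converge uniformly, and the joint law of the states and the observation converges in total variation. Errors therefore converge uniformly over denoisers with values in $[0,1]^\Lambda$. It suffices to consider these, since clipping preserves locality and does not increase the error. For small $\varepsilon$, every $r$-local denoiser has excess error at least $c'/2$.
\end{proof}

\begin{remark}
The lower bounds concern the worst prior at a given noise level. For any one MRF, in any dimension, Lemma~\ref{lem:average} bounds the integral of the excess error over $s=\sigma^{-2}$ by $4d\log_2q/r$. Each hard prior above is tuned to a narrow range of noise levels.
\end{remark}

\begin{remark}
The denoiser $\psi_r$ is the exact MMSE denoiser for the product of the patch marginals. When these are nondegenerate, the convergence theorem of~\cite{pp} applies to PnP with $\psi_r$. Our bounds compare $\psi_r$ with $\psi$ on inputs drawn from \eqref{eq:model}. They do not compare the PnP reconstructions obtained with the two denoisers.
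\end{remark}

\section{Conclusion}
For bounded signals at a fixed Gaussian noise level, uniform convergence of patch denoisers to the MMSE has the information threshold $\sqrt{N\ln\ln N}$. Planar Markov random fields with boundedly many gray levels lie just below it. Three-dimensional ones can keep a constant excess error at any prescribed patch size.

The bound \eqref{eq:upper} is too slow to guide the choice of a patch size in practice, and Theorem~\ref{thm:lower} shows that its hypotheses allow essentially nothing faster. We have proved this sharpness only for priors constrained on dyadic cubes. The optimal rate for planar Markov random fields themselves remains open. So does the question of whether the three-dimensional obstruction occurs with bounded, translation-invariant interactions.

\end{document}
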